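\documentclass[onecolumn,aps,amsmath,amssymb,amsfonts]{revtex4}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{{\cal T}}

\begin{document}
\title{Fixation in Two-Strategy Evolutionary Games without Asymptotic Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas of Assaf and Mobilia for the quasi-stationary distribution, the mean fixation time and the fixation probabilities in anti-coordination games, and for the fixation probability in coordination games. The dynamics is a single-step birth-death process with smooth rates that vanish linearly at two absorbing states. There is one interior fixed point, and all three fixed points are nondegenerate. One inequality, obtained by summing the master equation twice, replaces the WKB expansion, the boundary solutions and their matching. The same inequality shows that the population relaxes to the metastable state. The formulas are proved with their pre-exponential factors and with relative error $O(1/Nw)$, where $N$ is the population size, $0<w\le1$ is the selection intensity, and $Nw$ is large. We also correct the interpretation of the conditional fixation times and qualify the independence of the initial state.
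\end{abstract}
\maketitle

\tableofcontents

\section{Introduction \& Models}

Evolutionary game theory describes competing strategies whose success depends on how common they are~\cite{Nowak}. In a finite population without mutation, the competition ends with the \emph{fixation} of one strategy. When selection opposes this outcome, it takes a large fluctuation to bring it about. One then wants to know how likely fixation is, how long it takes, and what the population looks like in the meantime.

Consider $n$ individuals of type $\textsf A$ and $N-n$ of type $\textsf B$, and put $x=n/N$. Given payoffs $a,b,c,d$ and a selection intensity $0<w\le1$, the fitnesses are $f_A=1-w+w[ax+b(1-x)]$ and $f_B=1-w+w[cx+d(1-x)]$, with mean $\bar f=xf_A+(1-x)f_B$. Thus
\begin{equation}\label{fit}
f_B-f_A=w\sigma(x-x^*),\qquad \sigma=c-a+b-d,\qquad x^*=(b-d)/\sigma .
\end{equation}
The interior fixed point $x^*$ attracts in anti-coordination games (ACG: $c>a$, $b>d$) and repels in coordination games (CG: $c<a$, $b<d$). The probability of state $n$ evolves by
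\begin{equation}\label{master}
\dot P_n=T^+(n-1)P_{n-1}+T^-(n+1)P_{n+1}-[T^+(n)+T^-(n)]P_n ,
\end{equation}
where $T^\pm(n)=\T_\pm(x)=x(1-x)\chi_\pm(x)$. The usual update rules are the frequency-dependent Moran process (fMP), the linear Moran process (LMP), the local update process (LUP) and the Fermi process (FP). In this order, they have
\begin{equation}\label{rules}
\chi_\pm=\frac{f_{A,B}}{\bar f},\qquad
\chi_\pm=\frac{1+f_{A,B}-\bar f}{2},\qquad
\chi_\pm=\frac{1\pm(f_A-f_B)}{2},\qquad
\chi_\pm=\frac1{1+e^{\mp(f_A-f_B)}} .
\end{equation}

We treat general rates. Define the action $S(x)=\int_{x^*}^x\ln[\chi_-(\xi)/\chi_+(\xi)]\,d\xi$, so that $S(x^*)=0$. Our assumption is:
\begin{quote}
\textbf{(H)} $S'(x)=w(x-x^*)\kappa(x)$ with $0<w\le1$. For some constant $M$, the functions $\chi_\pm$ and $\kappa$ have $C^3[0,1]$ norms at most $M$, and $\chi_\pm$, $|\kappa|$, $x^*$ and $1-x^*$ are at least $1/M$.
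\end{quote}
The cases $\kappa>0$ and $\kappa<0$ are the ACG and the CG. For fixed smooth positive $\chi_\pm$, (H) just says that the zeros of the drift $\T_+-\T_-$ are $0,x^*,1$ and are simple. The factor $w$ lets us include small selection intensities. The large parameter is
\[
K=Nw,
\]
which is always assumed to exceed a threshold depending only on $M$. The positive constants $C$ and $\eta$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $M$ unless stated otherwise. Throughout, $X\simeq Y$ means $X=Y[1+O(1/K)]$, uniformly in the state.

It is classical to assign a resistance $r_n$ to each bond $(n,n+1)$, $0\le n<N$~\cite{DS}:
\begin{equation}\label{res}
r_n=r_0\prod_{l=1}^n\frac{T^-(l)}{T^+(l)},\qquad L_n=\sum_{j=0}^{n-1}r_j,\qquad \bar L_n=\sum_{j=n}^{N-1}r_j .
\end{equation}
We choose $r_0=e^{NS(0)+S'(0)/2}$. The trapezoidal rule for $\sum_{l=1}^nS'(l/N)$ has error $O(1/N)$, so
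\begin{equation}\label{trap}
r_n\simeq e^{NS(x)+S'(x)/2}.
\end{equation}
The probability $\phi^A_n=1-\phi^B_n$ that $\textsf A$ fixates from state $n$ satisfies $T^+(n)(\phi^A_{n+1}-\phi^A_n)=T^-(n)(\phi^A_n-\phi^A_{n-1})$, with $\phi_0^A=0$ and $\phi_N^A=1$. Hence
\begin{equation}\label{exact}
\phi^A_n=L_n/L_N,\qquad \phi^B_n=\bar L_n/L_N .
\end{equation}

Antal and Scheuring~\cite{Antal} extracted leading asymptotics for the fMP from such exact sums, and Souza, Ferreira and Neves~\cite{SFN} treated the fixation probabilities rigorously. The quasi-stationary distribution (QSD) of an ACG is harder, since it solves an eigenvalue problem. Assaf and Mobilia~\cite{AM,MA}, building on Ref.~\cite{AMe}, computed it and deduced the mean fixation time (MFT) and the fixation probabilities, all with prefactors. Their derivation is formal. It drops the eigenvalue, solves two orders of a WKB expansion, solves a linearized recursion at each boundary, and matches the three pieces. For chains on the half-line with one absorbing state, rigorous counterparts are due to Chazottes, Collet and M\'el\'eard~\cite{CCM} and, with an Allee effect, to Hou, Yan and Zhou~\cite{HYZ}. These proofs also use matching: they construct solutions in two regions for a trial eigenvalue and then locate the value at which the pieces fit.

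Here we prove the formulas of Ref.~\cite{AM} without constructing or matching any solutions. We divide an exact eigenvector by an explicit hitting probability and bound the oscillation of the quotient, see Eq.~(\ref{key}). What remains is a geometric sum and a Gaussian sum. The ingredients have precedents. That metastable eigenvectors are close to hitting probabilities is a general principle, established by Bovier, Eckhoff, Gayrard and Klein~\cite{BEGK}. The closest estimates to ours are Theorem~3.2 of Ref.~\cite{CCM} and Theorem~A of Ref.~\cite{HYZ}; the latter paper also reuses its estimates to bound the second eigenvalue. Summing a birth-death equation twice is a standard device~\cite{Nasell,Chen}, and Diaconis and Miclo~\cite{DM} studied the ratio of the extreme values of a principal eigenvector. Our contribution is the direct argument, which covers both boundaries and all $N^{-1}\ll w\le1$ at once. It uses no result of these papers.

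Section II treats the ACG and Section III the CG, first for general rates and then for specific update rules. Section IV concludes. The two elementary sums are evaluated in the appendix.

\section{Anti-coordination games: Quasi-stationarity and fixation}

\subsection{General treatment \& results}

Let $\kappa>0$. For $0<n<N$, introduce the weights
\begin{equation}\label{m}
m_n=\frac1{T^+(n)r_n}=\frac1{T^-(n)r_{n-1}}\simeq\frac{e^{-NS(x)}}{\sqrt{\T_+(x)\T_-(x)}},
\end{equation}
where the last step is Eq.~(\ref{trap}). A \emph{mode} is a nonzero solution of Eq.~(\ref{master}) on $0<n<N$ of the form $P_n=m_nu_ne^{-\lambda t}$. With $u_0=u_N=0$, it satisfies
\begin{equation}\label{mode}
J_{n-1}-J_n=\lambda m_nu_n,\qquad J_n=\frac{u_{n+1}-u_n}{r_n},
\end{equation}
and $J_ne^{-\lambda t}$ is the net current from $n+1$ to $n$. By summation by parts, this is the eigenvalue problem of the positive definite form ${\cal E}(u)=\sum_{j=0}^{N-1}(u_{j+1}-u_j)^2/r_j$ relative to $\sum m_nu_n^2$. So there is an orthonormal basis of real modes, and the lowest eigenvalue, denoted $1/\tau$, is the minimum of ${\cal E}(u)/\sum m_nu_n^2$ (Rayleigh's principle). By the Perron--Frobenius theorem, it is simple and its mode is positive. Normalized to total mass one, this mode is the QSD, $\pi_n=m_nu_n$. A population started from the QSD obeys, exactly,
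\begin{equation}\label{decay}
P_n(t)=\pi_ne^{-t/\tau},\qquad P_0(t)=\phi^B(1-e^{-t/\tau}),\qquad P_N(t)=\phi^A(1-e^{-t/\tau}).
\end{equation}
Its MFT is therefore $\tau$, and its fixation probabilities are $\phi^B=\tau J_0$ and $\phi^A=-\tau J_{N-1}$.

\medskip\noindent\emph{The basic inequality.} Put $k=\lfloor Nx^*\rfloor$. The drift points towards $x^*$, so $r_0\ge\dots\ge r_k$ and $r_k\le\dots\le r_{N-1}$. Define
\begin{equation}\label{h}
h_n=\begin{cases}L_n/L_k,&n\le k,\\ \bar L_n/\bar L_k,&n\ge k,\end{cases}
\qquad\quad \theta=\max_{0<n<N,\ \pm}\frac{h_n}{T^\pm(n)},\qquad\quad t_r=N^2\theta .
\end{equation}
Here $h_n$ is the probability of reaching $k$ from $n$ before absorption. Write any real mode as $u_n=h_ng_n$ for $0<n<N$, and let $\|g\|=\max|g_n|$. We claim that
\begin{equation}\label{key}
\boxed{\ \max g-\min g\ \le\ \lambda\,t_r\,\|g\|.\ }
\end{equation}

To see this, take $1\le n\le k$ and sum Eq.~(\ref{mode}) twice:
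\[
u_n=J_0L_n-\lambda\sum_{1\le i\le j<n}r_jm_ih_ig_i .
\]
Since $r_jm_i\le r_im_i=1/T^+(i)$, each term of the sum is at most $\theta\|g\|$ in absolute value. There are fewer than $n^2/2$ terms. Also $h_n\ge n/k$, because the $r_j$ decrease. Dividing by $h_n$ gives
\[
|g_n-J_0L_k|\le\tfrac12\lambda k^2\theta\|g\| .
\]
So $g$ varies by at most $\lambda k^2\theta\|g\|$ on $1\le n\le k$. Summing from the other end, with $r_jm_i\le r_{i-1}m_i=1/T^-(i)$ for $k\le j<i$, shows in the same way that $g$ varies by at most $\lambda(N-k)^2\theta\|g\|$ on $k\le n<N$. Adding the two bounds proves Eq.~(\ref{key}).

\medskip\noindent\emph{The explicit quantities.} Let $R_0=e^{-S'(0)}=\T_+'(0)/\T_-'(0)$ and $R_1=e^{S'(1)}=\T_-'(1)/\T_+'(1)$. Their logarithms lie between $\eta w$ and $Cw$. For $j<k$, we have $r_j=r_0e^{-(p_1+\dots+p_j)}$ with $p_l=-S'(l/N)\ge w(x^*-l/N)/M$, and hence $p_1+\dots+p_j\ge\eta wj$. The geometric sum (\ref{geo}), with $q=\ln R_0$, gives the first of the following formulas, and its mirror image gives the second:
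\[
L_n\simeq r_0\frac{1-R_0^{-n}}{1-R_0^{-1}}\quad(n\le k),\qquad
\bar L_n\simeq r_{N-1}\frac{1-R_1^{-(N-n)}}{1-R_1^{-1}}\quad(n\ge k).
\]
Both $R_0^{-k}$ and $R_1^{-(N-k)}$ are $O(e^{-\eta K})$. With Eq.~(\ref{trap}), we obtain
\begin{equation}\label{hL}
h_n\simeq(1-R_0^{-n})(1-R_1^{-(N-n)}),\qquad
L_k\simeq\frac{e^{NS(0)}}{R_0^{1/2}-R_0^{-1/2}},\qquad
\bar L_k\simeq\frac{e^{NS(1)}}{R_1^{1/2}-R_1^{-1/2}} .
\end{equation}
Put $d_n=\min(n,N-n)$. Then $h_n\le Cwd_n$, while $T^\pm(n)\ge\eta d_n/N$. Therefore $\theta\le CK$.

Next we show that
\begin{equation}\label{Z}
\sum_nm_nh_n\simeq\sum_nm_nh_n^2\simeq Z,\qquad Z=\frac1{\T_+(x^*)}\sqrt{\frac{2\pi N}{S''(x^*)}} .
\end{equation}
For $|x-x^*|\le1/(2M)$ we have $h_n\simeq1$, so these terms contribute $\simeq Z$ by Eq.~(\ref{m}) and the Gaussian sum (\ref{gauss}). Each remaining term is at most $\theta/r_n\le CKe^{-\eta K}$. There are fewer than $N$ of them and $Z$ is of order $N/\sqrt K$, so their total is $O(Z/K)$.

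\medskip\noindent\emph{The QSD.} By Eq.~(\ref{hL}), $1/L_k$ and $1/\bar L_k$ are at most $Cwe^{-\eta K}$. Rayleigh's principle with trial vector $h$ thus gives
\begin{equation}\label{sep}
\frac{t_r}\tau\le N^2\theta\;\frac{1/L_k+1/\bar L_k}{\sum m_nh_n^2}\le CK^{5/2}e^{-\eta K}.
\end{equation}
For the positive mode, Eq.~(\ref{key}) reads $\min g\ge(1-t_r/\tau)\max g$. So $g$ is constant up to an exponentially small relative error. The normalization $\sum m_nh_ng_n=1$ and Eq.~(\ref{Z}) fix the constant: $g_n\simeq1/Z$. We insert this into $\pi_n=m_nh_ng_n$, $J_0=g_1/L_k$ and $-J_{N-1}=g_{N-1}/\bar L_k$, and the main result is proved.

\begin{theorem}\label{main}
Assume (H) with $\kappa>0$, and let $K=Nw$ be large. With relative error $O(1/K)$, uniformly in $1\le n\le N-1$,
\begin{equation}\label{qsd}
\pi_n\simeq\T_+(x^*)\sqrt{\frac{S''(x^*)}{2\pi N\,\T_+(x)\T_-(x)}}\;e^{-NS(x)}\,(1-R_0^{-n})(1-R_1^{-(N-n)}).
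\end{equation}
Starting from the QSD, $\tau=1/(\Gamma_A+\Gamma_B)$ and $\phi^{A,B}=\tau\,\Gamma_{A,B}$, where the fluxes $\Gamma_B=T^-(1)\pi_1$ and $\Gamma_A=T^+(N-1)\pi_{N-1}$ satisfy
\begin{equation}\label{flux}
\Gamma_B\simeq\frac{R_0^{1/2}-R_0^{-1/2}}{Z}\,e^{-NS(0)},\qquad
\Gamma_A\simeq\frac{R_1^{1/2}-R_1^{-1/2}}{Z}\,e^{-NS(1)} .
\end{equation}
\end{theorem}

Equation~(\ref{qsd}) contains the three regional solutions of Ref.~\cite{AM}. When $wd_n\gg1$, the last two factors tend to one and leave the WKB formula, Eq.~(19) there. When $n\ll\sqrt N$, we have $e^{-NS(x)}=e^{-NS(0)}R_0^n[1+O(n^2/N)]$, so
\[
\pi_1\simeq\frac{N(R_0-1)e^{-NS(0)}}{Z\sqrt{\T_+'(0)\T_-'(0)}},\qquad
\frac{\pi_n}{\pi_1}=\frac{R_0^n-1}{(R_0-1)n}\left[1+O\!\left(\frac1K+\frac{n^2}N\right)\right].
\]
These formulas and their mirror images are Eqs.~(20), (21) and (24) there. The expressions for $\tau$ and $\phi^B$ are Eq.~(25).

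\medskip\noindent\emph{Other initial states.} Reference~\cite{AM} takes relaxation to the QSD as its starting point. This too follows from Eq.~(\ref{key}). Every higher mode is orthogonal to the positive one, so it changes sign. Then $\max g-\min g\ge\|g\|$, which forces $\lambda\ge1/t_r$.

Start from a state $0<i<N$ and expand in orthonormal modes:
\[
P_n(t)=m_n\sum_\alpha u^\alpha_iu^\alpha_ne^{-\lambda_\alpha t}.
\]
The lowest term is $a_i\pi_ne^{-t/\tau}$, where $a_i=h_ig_i/\sum m_nh_n^2g_n^2\simeq h_i$. To bound the others, note that the Cauchy--Schwarz inequality gives $u_n^2\le\min(L_n,\bar L_n)\,{\cal E}(u)$ for every $u$ vanishing at $0$ and $N$. The vectors $u^\alpha/\sqrt{\lambda_\alpha}$ are orthonormal for ${\cal E}$, so Bessel's inequality yields
\[
\sum_\alpha (u^\alpha_n)^2/\lambda_\alpha\le\min(L_n,\bar L_n)\le e^{CK}d_n .
\]
For $t\ge t_r$ and $\lambda\ge1/t_r$, we have $\lambda e^{-\lambda t}\le e^{-t/t_r}/t_r$. By Cauchy--Schwarz again, the higher modes contribute at most $m_n\sqrt{d_id_n}\,e^{CK-t/t_r}/t_r$ to $P_n(t)$. Now $m_n\le CN/d_n$, so $\sum_nm_n\sqrt{d_id_n}\le CN^2$. Also $t_r\ge\eta N^2$, since $h_k=1$. This proves Eq.~(\ref{relax}) below for $t\ge t_r$. Its left side never exceeds $1+a_i\le3$, so it holds for $t<t_r$ as well.

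The MFT from $i$ is $\tau_i=\int_0^\infty\sum_{0<n<N}P_n(t)\,dt$. Integrating the error bound $\min(3,e^{CK-t/t_r})$ gives $\tau_i=a_i\tau+O(Kt_r)$, and Eq.~(\ref{sep}) controls the last term. Finally, $\Gamma_A/\Gamma_B\simeq L_k/\bar L_k$ gives $\phi^A\simeq L_k/L_N$ and $\phi^B\simeq\bar L_k/L_N$, which we compare with Eq.~(\ref{exact}). We have proved the following.

\begin{theorem}\label{initial}
Assume (H) with $\kappa>0$, let $K$ be large, and start from any $0<i<N$. There is $a_i\simeq h_i$ such that, for all $t\ge0$,
\begin{equation}\label{relax}
\sum_{0<n<N}\bigl|P_n(t)-a_i\pi_ne^{-t/\tau}\bigr|\le e^{CK-t/t_r},\qquad t_r\le CN^2K .
\end{equation}
Moreover, $\tau_i=\tau[a_i+O(e^{-\eta K})]$. One has $\phi_i^A\simeq h_i\phi^A$ for $i\le k$, and $\phi_i^B\simeq h_i\phi^B$ for $i\ge k$.
\end{theorem}

If $wd_i\gg1$, then $h_i$ is close to one. The Markov property gives $P_0(t)=\phi_i^B-\sum_{0<n<N}P_n(t)\phi_n^B$, and similarly for $P_N(t)$. So for such initial states, all of Eq.~(\ref{decay}) holds with vanishing absolute error after a time $O(Kt_r)\ll\tau$.

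Two statements in Ref.~\cite{AM} need correction. First, the quantities $1/\Gamma_A$ and $1/\Gamma_B$ are identified there with the conditional MFTs. Equation~(\ref{flux}) confirms the formulas for these inverse fluxes, but they are not conditional means. By Eq.~(\ref{decay}), the time of fixation from the QSD is independent of which type wins, so both conditional MFTs equal $\tau$.

Second, the smaller fixation probability need not be independent of the initial state in \emph{relative} terms, even when $wd_i\gg1$. For $i<k$, Eq.~(\ref{exact}) gives $\phi_i^B/\phi_k^B=1+(r_i+\dots+r_{k-1})/\bar L_k$. For fixed rates and $i/N\to x\in(0,x^*)$, Eqs.~(\ref{trap}) and (\ref{hL}) show that this ratio tends to one if $S(x)<S(1)$ and diverges if $S(x)>S(1)$.

\subsection{Applications}

We check (H) for the rules (\ref{rules}), with fixed payoffs of either class. For the FP, $\kappa=\sigma$. For the other three rules, $\chi_--\chi_+$ equals $f_B-f_A$ times $1/\bar f$, $1/2$ or $1$, and
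\[
S'=(\chi_--\chi_+)\int_0^1\frac{ds}{(1-s)\chi_++s\chi_-}.
\]
By Eq.~(\ref{fit}), (H) holds with a single $M$ over any range of $w$ in which $\chi_\pm$, and for the fMP the fitnesses, stay above a positive constant. We assume this in the applications.

\subsubsection{Moran and local update processes}

For the fMP, $\T_+(x^*)=x^*(1-x^*)$, $S''(x^*)=w\sigma/f_A(x^*)$, $R_0=f_A(0)/f_B(0)$ and $R_1=f_B(1)/f_A(1)$. Theorem~\ref{main} then gives the QSD and the MFT, as well as
\begin{equation}
\frac{\phi^A}{\phi^B}\simeq\frac{c-a}{b-d}\sqrt{\frac{f_A(0)f_B(0)}{f_A(1)f_B(1)}}\;\exp\left[N\int_0^1\ln\frac{f_A}{f_B}\,dx\right],
\end{equation}
in agreement with Eq.~(32) of Ref.~\cite{AM}. For the LMP and the LUP, one uses $\T_+(x^*)=x^*(1-x^*)/2$, with $S''(x^*)=w\sigma$ and $2w\sigma$, respectively.

\subsubsection{Fermi process}

Here $S=w\sigma(x-x^*)^2/2$, $R_0=e^{w(b-d)}$ and $R_1=e^{w(c-a)}$. Thus
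\[
\Gamma_B\simeq x^*(1-x^*)\sqrt{\frac{w\sigma}{2\pi N}}\,\sinh\frac{w(b-d)}2\;e^{-Nw(b-d)^2/(2\sigma)},
\]
and $\Gamma_A$ follows by exchanging $b-d$ and $c-a$. Consequently,
\begin{equation}
\frac{\phi^A}{\phi^B}\simeq\frac{\sinh[w(c-a)/2]}{\sinh[w(b-d)/2]}\;e^{Nw(a+b-c-d)/2}.
\end{equation}
Equation~(36) of Ref.~\cite{AM} has a different prefactor. That expression is the asymptotic value of $\pi_{N-1}/\pi_1$, and it agrees with ours once multiplied by $\chi_+(1)/\chi_-(0)$, as the general formula there requires.

\section{Coordination games: Probability of fixation}

\subsection{General treatment \& results}

Let $\kappa<0$. No eigenvalue problem arises, and we follow the direct route of the appendix of Ref.~\cite{AM} and of Ref.~\cite{SFN}, keeping the errors uniform in $w$. By Eq.~(\ref{exact}), the increments ${\cal P}_n=\phi^A_{n+1}-\phi^A_n$ equal $r_n/L_N$. Equation~(\ref{trap}) and the Gaussian sum (\ref{gauss}) with $F=e^{S'/2}$ give $L_N\simeq\sqrt{2\pi N/|S''(x^*)|}$. Indeed, the terms with $|x-x^*|>1/(2M)$ add up to $O(Ne^{-\eta K})$, which is negligible.

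The numerator $L_n$ can be simplified in two ways. If $x\le x^*-\delta$ for a fixed $\delta>0$, we sum backwards from $r_{n-1}=r_ne^{-S'(x)}$ and apply Eq.~(\ref{geo}) with $q=S'(x)$ and $p_l=S'(x-l/N)\ge w\delta/M$. For arbitrary $x$, the bound $|S'|\le Cw$ turns Eq.~(\ref{trap}) into $r_j=[1+O(w+1/K)]\,N\int_{j/N}^{(j+1)/N}e^{NS(\xi)}d\xi$, which we sum over $j<n$. This proves the following.

\begin{theorem}\label{cg}
Assume (H) with $\kappa<0$, and let $K$ be large. Uniformly in $0\le n<N$,
\begin{equation}\label{P}
{\cal P}_n\simeq\sqrt{\frac{|S''(x^*)|}{2\pi N}}\sqrt{\frac{\chi_-(x)}{\chi_+(x)}}\;e^{NS(x)} .
\end{equation}
Summation gives $\phi_n^A=\sum_{j<n}{\cal P}_j$ with the same relative error. For $0<x\le x^*-\delta$, with an error constant that also depends on $\delta>0$,
\begin{equation}\label{large}
\phi^A_n\simeq{\cal P}_n\,\frac{1-e^{-nS'(x)}}{e^{S'(x)}-1}.
\end{equation}
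For all $1\le n\le N$,
\begin{equation}\label{small}
\phi^A_n=[1+O(w+1/K)]\sqrt{\frac{N|S''(x^*)|}{2\pi}}\int_0^xe^{NS(\xi)}\,d\xi .
\end{equation}
\end{theorem}

These are Eqs.~(41)--(44) of Ref.~\cite{AM}. The extra factor $1-e^{-nS'(x)}$ in Eq.~(\ref{large}) tends to one when $nw\gg1$, and it keeps the formula valid down to a single mutant.

\subsection{Applications}

For one mutant, $\phi_1^A={\cal P}_0$. Equation~(\ref{P}) gives, for the fMP and the FP respectively,
\[
\phi_1^A\simeq\sqrt{\frac{w|\sigma|f_B(0)}{2\pi Nf_A(x^*)f_A(0)}}\;e^{-N\int_0^{x^*}\ln(f_B/f_A)\,dx},\qquad
\phi_1^A\simeq\sqrt{\frac{w|\sigma|}{2\pi N}}\;e^{w(d-b)/2-Nw(d-b)^2/(2|\sigma|)} .
\]
The Fokker--Planck approximation replaces $S'$ by $2(\T_--\T_+)/(\T_-+\T_+)=2\tanh(S'/2)$. This shifts the exponent $NS(x)$ by an amount of order $Nw^3(x-x^*)^4$, which accounts for the restriction $w\ll N^{-1/3}$ found in Ref.~\cite{AM}.

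\section{Summary and Conclusion}

Under assumption (H) and for large $Nw$, we have proved the general formulas of Ref.~\cite{AM} for the QSD, the MFT and the fixation probabilities, with uniform error bounds. The main step is Eq.~(\ref{key}): a slowly decaying mode, divided by the probability of reaching the coexistence state, is almost constant. Applied to the positive mode, this gives the QSD in the bulk and at both boundaries in one formula. Applied to the other modes, it shows that they decay much faster.

The argument relies on single steps and on the monotonicity of the resistances on each side of $x^*$. It does not address multi-step or multi-species processes, where the WKB method remains useful. The time $t_r$ is only an upper bound on the relaxation time; a sharper gap estimate for one absorbing state is given in Ref.~\cite{CCM}.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
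\setcounter{equation}{0}

\noindent\emph{The geometric sum.} Suppose that $\eta w\le q\le Cw$ and that, for $1\le j<n$, one has $|p_j-q|\le Cwj/N$ and $p_1+\dots+p_j\ge\eta wj$. (In our applications, the bound on $|p_j-q|$ follows from $|S''|\le Cw$.) Then
\begin{equation}\label{geo}
\sum_{j=0}^{n-1}e^{-(p_1+\dots+p_j)}\simeq\sum_{j=0}^{n-1}e^{-jq}=\frac{1-e^{-nq}}{1-e^{-q}} .
\end{equation}
Indeed, by the mean value theorem, the $j$th terms differ by at most
\[
C\,\frac{wj^2}{N}\,e^{-\eta wj}=\frac CK\,(wj)^2e^{-\eta wj}.
\]
These differences add up to at most $(C/K)\min(n,1/w)$. The right side of Eq.~(\ref{geo}) is at least $e^{-C}\min(n,1/w)$, since each term with $j\le1/w$ is at least $e^{-C}$.

\medskip\noindent\emph{The Gaussian sum.} Let $I$ be the interval $|x-x^*|\le1/(2M)$, and let $F$ have $C^2(I)$ norm at most $C$, with $F(x^*)\ge\eta$. Under (H),
\begin{equation}\label{gauss}
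\sum_{n/N\in I}F(n/N)\,e^{-N|S(n/N)|}\simeq F(x^*)\sqrt{\frac{2\pi N}{|S''(x^*)|}} .
\end{equation}
This is Laplace's method, and we check that its error is uniform. Put $y=\sqrt K(x-x^*)$, $\kappa_*=|\kappa(x^*)|$ and $\psi(y)=Fe^{-N|S|}$. The function $S$ has one sign, and (H) gives
\[
N|S|\ge\eta y^2,\qquad N|S|=\tfrac12\kappa_*y^2+\beta y^3/\sqrt K+O(y^4/K),
\]
with $\beta$ bounded. By Taylor's theorem,
\[
\psi(y)=e^{-\kappa_*y^2/2}\left[F(x^*)+\frac{F'(x^*)y-\beta F(x^*)y^3}{\sqrt K}\right]+O\!\left(\frac{e^{-\eta y^2}}K\right).
\]
The odd term integrates to zero over the symmetric range of $y$, so $\int\psi\,dy\simeq F(x^*)\sqrt{2\pi/\kappa_*}$.

The sum in Eq.~(\ref{gauss}) samples $\psi$ with mesh $\Delta=\sqrt K/N\le1/\sqrt K$. The error of the trapezoidal rule is at most $\Delta^2\int|\psi''|\,dy$, and this is $O(1/K)$ because $|\psi''|\le C(1+y^2)e^{-\eta y^2}$. The end corrections are $O(e^{-\eta K})$. Hence the sum is $\simeq\Delta^{-1}F(x^*)\sqrt{2\pi/\kappa_*}$, which is Eq.~(\ref{gauss}) since $|S''(x^*)|=w\kappa_*$.

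\end{document}
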